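# COVARIATE STRENGTH AND PRECISION MATRIX ESTIMATION IN GAUSSIAN CONDITIONAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the strength of the covariates affects the estimation of the precision matrix in a sparse Gaussian conditional random field. Existing error bounds do not improve as the covariates become stronger. We show that strong covariates can make the error much smaller than the root-$n$ rate, and can give consistency with a bounded number of observations. Under a rank condition, and on trees with outcome-specific covariates placed arbitrarily, the local minimax risk is described by an electrical network on the graph of the outcomes. The Frobenius risk is given by the trace of its Green function, and the spectral risk by its cover time. On a chain with randomly placed covariates, the rate has a phase transition in their density. The rates are attainable with an unknown graph under the usual beta-min condition, whereas the maximum likelihood estimator and the spike and slab Lasso posterior mode miss them.

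*Key words and phrases:* Effective resistance, Gaussian conditional random field, Gaussian free field, graphical models, minimax rate.

## 1. Introduction

The precision matrix $\Lambda$ of a Gaussian vector $Y\in\mathbb R^p$ encodes its conditional independence graph, and its estimation from $n$ observations is well understood. If $\Lambda$ is well conditioned and has bounded degree, an entry can be estimated at the rate $n^{-1/2}$, and the whole matrix at the rate $\sqrt{\log p/n}$ in the $\ell_\infty$-norm. Neither rate can be improved (Ren et al. (2015); Janková and van de Geer (2018)).

When covariates $X\in\mathbb R^q$ are present, they are usually treated as a nuisance for this purpose. In the covariate-adjusted graphical model, the best one can hope for is to estimate $\Lambda$ as well as if the regression function were known. This is possible under sparsity (Cai et al. (2013); Chen et al. (2016)).

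The theory of the Gaussian conditional random field (GCRF) has the same benchmark (Sohn and Kim (2012); Wytock and Kolter (2013); Yuan and Zhang (2014)). For a spike and slab Lasso posterior mode, Gan, Narisetty and Liang (2022) give an $\ell_\infty$-error bound of order $\sqrt{\log(p+q)/n}$. They illustrate their conditions on a chain in which every outcome has its own covariate, with a strength parameter $\beta$. As $\beta$ grows, their noise constant increases and their curvature constant decreases. This suggests a question that does not seem to have been asked: *what is the true dependence of the estimation error for $\Lambda$ on $\beta$?*

We show that strong covariates help, by an amount that depends on the global geometry of the graph. The regression of outcome $j$ on the other variables has coefficients $b_{jk}=-\Lambda_{jk}/\Lambda_{jj}$, which strong covariates can determine very accurately. Because $\Lambda$ is symmetric, $b_{jk}/b_{kj}=\Lambda_{kk}/\Lambda_{jj}$. The ratios of neighboring noise levels are then nearly known, so the residuals of distant outcomes become informative about $\Lambda_{jj}$. Our main results, Theorems 2 and 3, identify the electrical network through which this information flows. On large lattices with a covariate at every site, the optimal mean squared error per outcome is of order

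$$
\frac1{n\beta},\qquad \frac{\log(2\beta)}{n\beta^2},\qquad \frac1{n\beta^2}
$$

in one, two, and at least three dimensions, respectively. If only a random fraction of the sites of a chain carry covariates, the exponent of $\beta$ varies continuously below a critical fraction. The upper and lower bounds are nonasymptotic and allow $p,q\gg n$.

Several ingredients come from earlier work. Our rank condition is that of simultaneous equations models (Koopmans (1949)). Effective resistance, with the same three lattice regimes, governs linear estimation from noisy differences (Barooah and Hespanha (2007)). Our estimator pools nodewise fits by the matrix consensus rule of Liu and Ihler (2012), who analyze it in fixed dimension. Minimum variance unbiased estimation was studied for decomposable graphs by Wiesel, Eldar and Hero (2010). To our knowledge, both the gain from the covariates and its characterization are new.

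Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 evaluates them on examples. All proofs are in the Supplementary Material at the end of the paper.

## 2. Pooled Estimation for Gaussian Conditional Random Fields

### 2.1. Model formulation

The GCRF with parameters $\Lambda\succ0$ and $\Theta\in\mathbb R^{q\times p}$ is

$$
Y\mid X\sim N(BX,\Sigma),\qquad \Sigma=\Lambda^{-1},\quad B=-\Sigma\Theta^T. \tag{2.1}
$$

We take $X\sim N(0,\Sigma_{xx})$, with $\Sigma_{xx}\succ0$ unrestricted. The $n$ independent observations are the rows of $\mathbf Z=(\mathbf Y,\mathbf X)$.

Stack $\Lambda$ above $\Theta$ to form the $(p+q)\times p$ matrix $\Phi$. For a vector or matrix with $p+q$ rows, superscripts $y$ and $x$ denote the two blocks, and a single subscript on a matrix denotes a column. Let $S_0$ be the support of the true parameter $\Phi^0$. Let $N_j$ be the support of its $j$th column, with $d_j=|N_j|$, and let $G$ be the graph of $\Lambda^0$. Covariate $a$ *acts on* outcome $j$ if $\Theta^0_{aj}\neq0$. We write $\mathcal M$ for the linear space of matrices $\Delta$ supported in $S_0$ with $\Delta^y$ symmetric, and regard $\Delta_j$ as a vector in $\mathbb R^{N_j}$ when convenient.

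#### 2.1.1. Relation to the joint Gaussian model

Let $\Xi$ be the covariance matrix of $(Y,X)$, and put $\Gamma_j=\Xi_{N_jN_j}$ and $J=(B^T,I_q)$. Then

$$
v^T\Xi v=(v^y)^T\Sigma v^y+\|\Sigma_{xx}^{1/2}Jv\|_2^2,\qquad J\Phi=0,\qquad \Gamma_j\Phi_j=e_j. \tag{2.2}
$$

The last identity holds because $\Phi$ consists of the first $p$ columns of $\Xi^{-1}$. As $\Phi\in\mathcal M$ and $\Sigma_{xx}$ vary, the laws of $\mathbf Z$ form an exponential family with an open natural parameter set. Hence $\mathcal T=(\mathbf X^T\mathbf X,(\mathbf Z^T\mathbf Y)_{S_0})$ is complete and sufficient.

#### 2.1.2. Relation to the covariate-adjusted model

If sparsity is imposed on $(B,\Lambda)$, the two matrices vary independently. Revealing $B$ then leaves $n$ draws from $N(0,\Sigma)$, so no covariate can improve on the rate $n^{-1/2}$. In the GCRF, revealing $B$ restricts $\Phi$ to the kernel of $\Delta\mapsto J\Delta$ on $\mathcal M$, which can be a single line.

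### 2.2. Proposed estimators

Suppose first that $S_0$ is known. By (2.2) and the formula for the inverse Wishart mean,

$$
\check\Phi_j=(n-d_j-1)(\mathbf Z_{N_j}^T\mathbf Z_{N_j})^{-1}e_j
$$

is unbiased for $\Phi_j$. Given positive-definite weight matrices $M_1,\dots,M_p$, we impose symmetry by generalized least squares:

$$
\hat\Phi_M=\operatorname*{argmin}_{\Phi\in\mathcal M}\sum_{j=1}^p(\Phi_j-\check\Phi_j)^TM_j(\Phi_j-\check\Phi_j). \tag{2.3}
$$

For deterministic weights, $\hat\Phi_M$ is exactly unbiased. This matters because pooling reduces the variance but does not reduce a common bias. By completeness,

$$
\Phi^*=\mathbb E(\hat\Phi_M\mid\mathcal T)
$$

does not depend on the weights.

The estimator $\Phi^*$ need not have a closed form, so we also define an explicit estimator $\hat\Phi$, which does not use $S_0$. Let $d$ be an upper bound on the $d_j$.

1. On the first $\lfloor n/2\rfloor$ observations, regress each outcome on the best subset of at most $d-1$ other variables. Keep the coefficients that exceed $\lambda=C_*\sqrt{\log(p+q)/n}$ in absolute value.
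2. On the remaining observations, compute (2.3) for the selected graph. Take $M_j$ to be the sample second moment matrix of the selected neighborhood in the first half.

For fixed $d$, this takes polynomial time.

### 2.3. Likelihood-based estimators

Up to a constant, the negative log-likelihood is the convex function

$$
-\ell(\Phi)=-\frac n2\log\det\Lambda+\frac12\|\mathbf Z\Phi\Lambda^{-1/2}\|_F^2. \tag{2.4}
$$

The posterior modes of Gan, Narisetty and Liang (2022) are the local minimizers of $-\ell(\Phi)+\sum\operatorname{pen}(|\Phi_{ij}|)$ over $\{\Lambda\succ0,\|\Lambda\|_2\le R\}$. The sum runs over the entries of $\Theta$ and those above the diagonal of $\Lambda$, and we write $|\Phi|_1$ for the $\ell_1$-norm of these entries. We use only the fact that $\operatorname{pen}'\ge1/v_1$, where $v_1$ is the slab scale.

## 3. Theoretical Results

We first reduce the estimation problem to the study of a Gaussian field on $\mathcal M$, for arbitrary covariates. We then identify this field, and finally consider unknown graphs and likelihood-based estimators.

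**Notation.** We use $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $|||\cdot|||_\infty$ for the largest absolute row sum. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d$ and $K$ below. They never depend on $n$, $p$, $q$, or $\beta$. A superscript $0$ indicates evaluation at $\Phi^0$. Define

$$
Q_j(\Delta)=\Delta_j^T\Gamma_j^0\Delta_j,\qquad Q(\Delta)=\sum_jQ_j(\Delta),
$$

and let $W$ be the Gaussian element of $\mathcal M$ with density proportional to $e^{-Q/2}$.

### 3.1. Preliminary results

**Assumption 1.** *We have $\max_jd_j\le d$, $|||\Lambda^0|||_\infty\le K$, and $|||\Sigma^0|||_\infty\le K$.*

In particular, the eigenvalues of $\Lambda^0$ lie in $[1/K,K]$. A covariate may act on any number of outcomes. Our lower bounds hold over the neighborhood

$$
\mathcal N=\Big\{\Phi^0+\Delta:\ \Delta\in\mathcal M,\ \max_jQ_j(\Delta)<\epsilon^2\Big\},\qquad \epsilon=(64dK^3)^{-1/2},
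$$

with $\Sigma_{xx}$ held fixed.

**Lemma 1.** *Under Assumption 1, every $\Phi\in\mathcal N$ satisfies Assumption 1 with $2K$ in place of $K$, and $\Gamma_j^0/4\preceq\Gamma_j\preceq4\Gamma_j^0$ for all $j$.*

**Lemma 2.** *Suppose that Assumption 1 holds, $n\ge2d$, and the weights are deterministic with $\Gamma^0_j/4\preceq M_j\preceq4\Gamma^0_j$. For every linear functional $a$ on $\mathcal M$ and every even $r\le n/16$,*

$$
\|a(\hat\Phi_M-\Phi^0)\|_{L^r}\le C\sqrt{r/n}\;\|a(W)\|_{L^2}.
$$

Call a seminorm $f$ on $\mathcal M$ *regular* if, for some finite set $\mathcal A$ of linear functionals, either $f=(\sum_{a\in\mathcal A}a^2)^{1/2}$, or $f=\max_{a\in\mathcal A}|a|$ and $n\ge400\log(2|\mathcal A|)$.

**Lemma 3.** *Let $n\ge64$. Suppose that a random element $V$ of $\mathcal M$ satisfies $\|a(V)\|_{L^r}\le\sigma\sqrt r\,\|a(W)\|_{L^2}$ for all linear $a$ and all even $r\le n/32$. Then $\mathbb Ef(V)\le C\sigma\,\mathbb Ef(W)$ for every regular $f$.*

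### 3.2. Rate of convergence for arbitrary covariates

Define the local minimax risk

$$
\mathcal R(f)=\inf_{\tilde\Phi}\sup_{\Phi\in\mathcal N}\mathbb E_\Phi f(\tilde\Phi-\Phi),
$$

where the estimators take values in $\mathcal M$ and may use $\mathcal N$ and $\Sigma_{xx}$. We write $\mathcal R_{jk}$, $\mathcal R_F$, $\mathcal R_\infty$, and $\mathcal R_2$ when $f(\Delta)$ is $|\Delta^y_{jk}|$, $\|\Delta^y\|_F$, $\|\Delta^y\|_\infty$, and $\|\Delta^y\|_2$, respectively. The last two losses agree within a factor $d$.

**Theorem 1** (Reduction to a Gaussian field)**.** *Suppose that Assumption 1 holds and $n\ge C$. For every regular $f$,*

$$
\mathcal R(f)\asymp\sup_{\Phi\in\mathcal N}\mathbb E_\Phi f(\Phi^*-\Phi)\asymp\frac{\mathbb Ef(W)}{\sqrt n}.
$$

The estimator $\Phi^*$ uses only $S_0$, so it attains this rate at every $\Phi^0$ simultaneously. The theorem places no condition on the size of $\Theta^0$ or on $\Sigma_{xx}$. For a single entry and for the Frobenius norm, $n$ need not grow with $p$ or $q$.

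The lower bound is an argument of van Trees type (Gill and Levit (1995); see Chen and Özgür (2024) for nonquadratic losses). We combine it with heat semigroup smoothing in the manner of Ledoux (1994).

### 3.3. Faster rate of convergence under a rank condition

We place the strength $\beta$ in the scale of $X$. For the estimation of $\Lambda$, this is equivalent to multiplying $\Theta$ by $\beta$.

**Assumption 2.** *The eigenvalues of $\Sigma_{xx}$ lie in $[\beta^2/K,K\beta^2]$ for some $\beta\ge1$, and $\max_j\|\Theta^0_j\|_2\le K$.*

Strength alone does not guarantee a gain. If $\Theta^0=-\Lambda^0$, then $J^0\Delta=0$ whenever $\Delta^x=-\Delta^y$, and Theorem 1 gives the usual rates for all $\beta$. The next condition requires the conditional means, given $X$, of the regressors in each nodewise regression to be linearly independent.

**Assumption 3.** *For each $j$ and each $v$ supported in $N_j\setminus\{j\}$, we have $\|J^0v\|_2\ge\|v\|_2/K$.*

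**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, and that every outcome has a covariate acting on it alone, with a coefficient of absolute value at least $1/K$. Then Assumption 3 holds, with a larger constant depending only on $d$ and $K$.*

Thus the chain of Gan, Narisetty and Liang (2022), at any length and with a fixed edge weight $0<|\rho|<1/2$, satisfies all three assumptions.

Given conductances $c_{jk}\ge0$ on the edges of $G$, define the Laplacian $L$ and the field $\psi$ by

$$
u^TLu=\sum_{jk\in E(G)}c_{jk}(u_j-u_k)^2,\qquad \psi\sim N\big(0,(I+L)^{-1}\big).
$$

Form a network $G^+$ by joining every vertex to an extra ground vertex with unit conductance. Then $(I+L)^{-1}_{jj}$ is the effective resistance from $j$ to the ground, and $\psi$ is the Gaussian free field on $G^+$ pinned at the ground.

**Theorem 2** (Network formula)**.** *Suppose that Assumptions 1–3 hold, and let $c_{jk}=\beta^2(\Lambda^0_{jk})^2$. If $n\ge C$, then $\mathcal R_{jj}^2\asymp(I+L)^{-1}_{jj}/n$ for every $j$, and*

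$$
\mathcal R_F^2\asymp\frac{\operatorname{tr}(I+L)^{-1}}n. \tag{3.1}
$$

*If $n\ge C\log(2p)$, then*

$$
\mathcal R_2^2\asymp\mathcal R_\infty^2\asymp\frac{(\mathbb E\|\psi\|_\infty)^2}n\asymp\frac{t_{\rm cov}(G^+)}{n\,\big(p+\sum_{jk\in E(G)}c_{jk}\big)}, \tag{3.2}
$$

*where $t_{\rm cov}(G^+)$ is the expected time for the random walk on $G^+$ to visit every vertex, from the worst starting point.*

The last equivalence in (3.2) is due to Ding, Lee and Peres (2012, Theorem 1.9). They show that the cover time of any network is, within universal constants, its total conductance times the squared expected maximum of its free field.

In this network, the edge to the ground represents the information in an outcome's own residuals. The edge $jk$ represents the information that the regression function carries about $\Lambda_{jj}/\Lambda_{kk}$.

### 3.4. Trees with few covariates

When many outcomes have no covariate, Assumption 3 may fail, or hold only with a very large constant. On a tree, it can be removed.

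Deleting an edge $jk$ splits the tree into the side of $j$ and the side of $k$. Let

$$
s_{kj}=\beta^2\sum_a(B^0_{ka})^2,
$$

where the sum is over the covariates that act on the side of $k$. This is the strength of the signal that reaches the edge from that side.

**Theorem 3** (Network formula for trees)**.** *Suppose that Assumptions 1 and 2 hold, $G$ is a tree with $|\Lambda^0_{jk}|\ge1/K$ on its edges, and each covariate acts on at most one outcome. Then (3.1) and (3.2) hold, under the same conditions on $n$, with*

$$
c_{jk}=\min(s_{jk},s_{kj}).
$$

An edge therefore conducts only as well as the weaker of the two signals arriving at it. In particular, covariates acting on a single outcome never improve these rates, however strong they are.

### 3.5. Unknown graphs and sparsistency

Let $\theta_{\min}$ denote the smallest absolute value of a nonzero entry of the parameter.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. There are constants $C_*$ and $C$ such that the following is true if $n\ge C\log(p+q)$ and $\theta^0_{\min}\ge C\sqrt{\log(p+q)/n}$. With probability at least $1-(p+q)^{-1}$ over the first half of the sample, the selected support equals $S_0$ and, for every regular $f$,*

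$$
\mathbb E\{f(\hat\Phi-\Phi^0)\mid\text{first half}\}\le C\,\mathcal R(f).
$$

The conditions do not involve $\beta$, although the joint covariance matrix becomes ill conditioned as $\beta$ grows. No incoherence condition is needed. The selection step is standard best subset regression (Raskutti, Wainwright and Yu (2011); Misra, Vuffray and Lokhov (2020)). When $\log q=O(\log p)$, the order of the beta-min condition cannot be lowered, even for arbitrarily strong covariates.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, $G$ is connected, $\theta^0_{\min}\ge1/K$, $p\ge C$, and $n\ge C\log p$. There is a finite family of parameters, satisfying Assumptions 1 and 2 with $(2d,2K)$ and having $\theta_{\min}\ge c\sqrt{\log p/n}$, with the following properties.*

*(i) For all large $\beta$, each member has known-graph risk $\mathcal R_\infty\le Cn^{-1/2}$.*

*(ii) For every $\beta$, every estimator of $\Lambda$ has $\ell_\infty$-error at least $c\sqrt{\log p/n}$, with probability at least $1/2$, at some member.*

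### 3.6. On the likelihood-based estimators

Write $\mathbf X=\beta\mathbf X_1$ and $\mathbf Y=\mathbf X(B^0)^T+\mathbf E$. We let $\beta\to\infty$ with $\mathbf X_1$, $\mathbf E$, $\Phi^0$, and the hyperparameters fixed. For a connected graph, the optimal error in Theorem 2 for a diagonal entry then becomes of order $(np)^{-1/2}$.

**Proposition 2.** *Suppose that Assumptions 1–3 hold, $G$ is connected, $p\ge2$, and $n\ge2d$. Put $N=\dim\mathcal M$. There is a chi-squared variable $\chi^2$ with $np-N+1$ degrees of freedom such that, almost surely,*

*(i) the maximum likelihood estimator over $\mathcal M$ converges to $(np/\chi^2)\Phi^0$;*

*(ii) every limit point of posterior modes supported in $S_0$ equals $t\Phi^0$, where*

$$
0\le t\le\frac{np}{\chi^2+2|\Phi^0|_1/v_1}.
$$

Because $N\ge2p-1$, the limit in (i) has relative bias at least $1/n$, as in Neyman and Scott (1948). Its error exceeds the optimum by a factor of at least $c\sqrt{p/n}$, even though the graph is known.

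For (ii), suppose that the edge weights are at least $1/K$ in absolute value, and take $1/v_1\asymp\sqrt{n\log(p+q)}$, as in Gan, Narisetty and Liang (2022). If $n,p\to\infty$ with $n\ge\log(p+q)$, then $1-t\ge c\sqrt{\log(p+q)/n}$ with probability tending to one. For such modes, strong covariates do not improve the order of the $\ell_\infty$-error at all.

## 4. Examples

### 4.1. Connected graphs and lattices

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $n\ge C$, and $|\Lambda^0_{jk}|\ge1/K$ on the edges of $G$.*

*(i) If $G$ is connected, then $\mathcal R_{jk}^2\le C/\{n\min(p,\beta)\}$ for all $j,k$.*

*(ii) If $G$ is the box $\{1,\dots,m\}^D$, with $p=m^D$, then*

$$
n\mathcal R_F^2\asymp
\begin{cases}
1+p/\beta,&D=1,\\
1+p\log(2\beta)/\beta^2,&D=2,\\
1+p/\beta^2,&D\ge3.
\end{cases}
$$

Without covariates, $n\mathcal R_F^2\asymp p$. By (i), each entry of $\Lambda$ can be estimated consistently from a bounded number of observations, provided that $p$ and $\beta$ both diverge.

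### 4.2. A chain with randomly placed covariates

In the banded simulation models of Gan, Narisetty and Liang (2022), only a random fraction of the covariates is active. This changes the exponent of $\beta$.

**Corollary 2.** *Let $\Sigma^0_{jk}=\rho^{|j-k|}$ with $0<|\rho|<1$, and let $\Sigma_{xx}=\beta^2I_p$ with $\beta\ge1$. Let $\Theta^0$ be diagonal with independent Bernoulli$(\vartheta)$ entries, where $0<\vartheta<1$ and $\vartheta\ne1-\rho^2$. Put*

$$
\alpha=\frac{\log(1-\vartheta)}{\log\rho^2},\qquad \gamma=\min\Big\{1,\frac{2\alpha}{1+\alpha}\Big\}.
$$

*For $n\ge C$, the average of $\mathcal R_F^2$ over $\Theta^0$ is of order $(1+p\beta^{-\gamma})/n$, with constants depending only on $\rho$ and $\vartheta$.*

Above the critical density $1-\rho^2$, the rate is the same as if every outcome had a covariate. Below it, rare long gaps between covariates block the flow of information. The same exponent appears in the physics of chains with heavy-tailed random resistances (Alexander et al. (1981)).

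These results assume a correctly specified model with Gaussian covariates and bounded degree. We have not optimized the dependence on $d$ and $K$, and the running time of the selection step has an exponent that grows with $d$.

## Supplementary Material

We repeatedly use the following consequence of Jensen's inequality. If two centered Gaussian vectors satisfy $\operatorname{Cov}W_1\preceq C\operatorname{Cov}W_2$, then

$$
\mathbb Ef(W_1)\le\sqrt C\,\mathbb Ef(W_2)\quad\text{for every seminorm }f. \tag{S.1}
$$

### S1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $\Phi=\Phi^0+\Delta\in\mathcal N$. By (2.2), $\|\Delta_j^y\|_2\le\sqrt K\epsilon$, so $|||\Delta^y|||_\infty\le1/(8K)$. It follows that $\frac78\Lambda^0\preceq\Lambda\preceq\frac98\Lambda^0$ and $|||\Lambda|||_\infty\le2K$. The Neumann series gives $|||\Sigma|||_\infty\le2K$.

Next, $(B-B^0)^T=-J^0\Delta\Sigma$. Each column of $\Sigma_{xx}^{1/2}J^0\Delta$ has norm at most $\epsilon$. Thus, for $v$ supported in $N_j$,

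$$
\|\Sigma_{xx}^{1/2}(J-J^0)v\|_2\le2K\epsilon\|v^y\|_1\le\tfrac14(v^T\Xi^0v)^{1/2}.
$$

Together with the bounds on $\Lambda$ and (2.2), this shows that $(v^T\Xi v/v^T\Xi^0v)^{1/2}$ lies in $[1/2,2]$. ∎

**Proof of Lemma 2.** We omit the superscript $0$. Choose $H\in\mathcal M$ such that $a(\Delta)=\sum_jH_j^TM_j\Delta_j$ on $\mathcal M$. Put $h_j=M_jH_j$ and $\sigma_j^2=h_j^T\Gamma_j^{-1}h_j$. Because (2.3) is an orthogonal projection,

$$
a(\hat\Phi_M-\Phi)=\sum_j\xi_j,\qquad \xi_j=h_j^T(\check\Phi_j-\Phi_j).
$$

Moreover,

$$
\sum_j\sigma_j^2\le4\sum_jH_j^TM_jH_j=4\sup_{\Delta\ne0}\frac{a(\Delta)^2}{\sum_j\Delta_j^TM_j\Delta_j}\le16\,\mathbb Ea(W)^2. \tag{S.2}
$$

Let $\mathbf V=\mathbf Z_{N_j\setminus\{j\}}$. The nodewise regression is $\mathbf Y_j=\mathbf Vb+\Lambda_{jj}^{-1/2}\varepsilon_j$, where $\Phi_j=\Lambda_{jj}(1,-b)$ and $\varepsilon_j\sim N(0,I_n)$ is independent of all other columns of $\mathbf Z$. Block inversion gives

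$$
\check\Phi_j=\tau_j\Lambda_{jj}(1,-\hat b),\qquad \tau_j=(\nu-2)/\chi^2_\nu,\qquad \nu=n-d_j+1,
$$

where $\hat b$ is the least squares estimate and $\chi^2_\nu/\Lambda_{jj}$ is the residual sum of squares. Let $\bar h_j$ be $h_j$ without its $j$th coordinate. Then

$$
\xi_j=(\tau_j-1)h_j^T\Phi_j+\tau_j\Lambda_{jj}^{1/2}\omega_j\zeta_j,\qquad \omega_j^2=\bar h_j^T(\mathbf V^T\mathbf V)^{-1}\bar h_j.
$$

Here $\zeta_j$ is standard normal, and $\tau_j$, $\zeta_j$, and the other columns of $\mathbf Z$ are independent.

We bound each factor. By (2.2), $|h_j^T\Phi_j|\le\sigma_j\Lambda_{jj}^{1/2}$. We have $\|1/\chi^2_\nu\|_{L^{2k}}\le1/(\nu-4k)$ and $\|\chi^2_\nu-\nu\|_{L^{2k}}\le C\sqrt{kn}$ for integers $k\le n/16$. Hence $\|\tau_j-1\|_{L^k}\le C\sqrt{k/n}$ and $\|\tau_j\|_{L^k}\le C$ in this range. Finally, $\omega_j^2$ has the law of $\bar h_j^T\bar\Gamma_j^{-1}\bar h_j/\chi^2_{\nu+1}$, where $\bar\Gamma_j$ is the covariance matrix of a row of $\mathbf V$. The numerator is at most $\sigma_j^2$, so $\|\omega_j^2\|_{L^{r/2}}\le C\sigma_j^2/n$.

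Partition $G$ into at most $d$ independent sets, and let $I$ be one of them. Condition on $\mathbf X$ and the outcomes outside $I$. The variables $\xi_j$, $j\in I$, are then independent and centered. Their even moments up to order $r$ are bounded by those of $N(0,C(\sigma_j^2/n+\omega_j^2))$. Symmetrizing and expanding the $r$th power bounds the conditional $L^r$-norm of their sum by $C\{r\sum_{j\in I}(\sigma_j^2/n+\omega_j^2)\}^{1/2}$. By Minkowski's inequality,

$$
\Big\|\sum_{j\in I}\xi_j\Big\|_{L^r}^2\le Cr\sum_{j\in I}\Big(\frac{\sigma_j^2}n+\|\omega_j^2\|_{L^{r/2}}\Big)\le\frac{Cr}n\sum_{j\in I}\sigma_j^2.
$$

Sum over the independent sets and use (S.2). ∎

**Proof of Lemma 3.** For a Euclidean seminorm, use $r=2$ and the Gaussian moment equivalence $\mathbb Ef(W)^2\le C\{\mathbb Ef(W)\}^2$. This also covers $|\mathcal A|=1$.

Otherwise, give $T=\mathcal A\cup(-\mathcal A)$ the metric $\delta(a,a')=\|(a-a')(W)\|_{L^2}$. The majorizing measure theorem (Talagrand (2014), Chapter 2) provides sets $T_k\subset T$, with $|T_0|=1$ and $|T_k|\le2^{2^k}$, such that

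$$
\max_{a\in T}\sum_{k\ge0}2^{k/2}\delta(a,T_k)\le C\,\mathbb Ef(W).
$$

We may take $T_k=T$ from the first $k_0$ with $2^{2^{k_0}}\ge2|\mathcal A|$.

Let $a_k$ be a nearest point to $a$ in $T_k$. At level $1\le k\le k_0$, there are at most $2^{2^{k+1}}$ increments $a_k-a_{k-1}$. Apply Markov's inequality with $r=2^{k+2}\le8\log_2(2|\mathcal A|)\le n/32$. For $u\ge1$, all these increments satisfy

$$
|(a_k-a_{k-1})(V)|\le2u\sigma\sqrt r\,\delta(a_k,a_{k-1}),
$$

except with probability $2^{-2^{k+1}}u^{-4}$. Summing over $k$ gives $f(V)\le|a_0(V)|+Cu\sigma\mathbb Ef(W)$, except with probability $u^{-4}$. Integrate over $u$, and note that $\mathbb E|a_0(V)|\le C\sigma\mathbb Ef(W)$. ∎

### S2. Proof of Theorem 1

**Upper bound.** Because $\Phi^*$ does not depend on the weights, we may analyze it at $\Phi^0$ using $M_j=\Gamma_j^0$. Jensen's inequality and Lemmas 2 and 3 give

$$
\mathbb Ef(\Phi^*-\Phi^0)\le\mathbb Ef(\hat\Phi_M-\Phi^0)\le Cn^{-1/2}\mathbb Ef(W).
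$$

This argument requires only that the parameter be supported in $S_0$. By Lemma 1 and (S.1), the bound therefore holds throughout $\mathcal N$.

**Lower bound.** Give $\mathcal M$ the inner product with squared norm $Q$, so that $W$ is standard Gaussian. Put $t_j=1-Q_j(\Delta)/\epsilon^2$, and draw $\Phi=\Phi^0+\Delta$ from the prior

$$
\pi\propto\prod_j(t_j)_+^n=e^{-\varphi}.
$$

Let $\xi$ be the gradient in $\Phi$ of the logarithm of the joint density of $\Phi$ and the data. We claim that

$$
\|\langle\xi,H\rangle\|_{L^r}\le C\sqrt{rnQ(H)}\qquad\text{for } H\in\mathcal M\text{ and even }r\le n/4. \tag{S.3}
$$

*The likelihood term.* With $e=Y-BX$, the score of one observation in the direction $H$ is

$$
-\tfrac12\{e^TH^ye-\operatorname{tr}(H^y\Sigma)\}-X^TJHe.
$$

Its variance is at most $\operatorname{tr}(H^T\Xi H\Sigma)\le8KQ(H)$, by Lemma 1. It is a centered polynomial of degree two in Gaussian variables, so its subexponential norm is at most a universal multiple of its standard deviation. Bernstein's inequality bounds the $L^r$-norm of the sum of $n$ copies by $C\sqrt{rnQ(H)}$.

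*The prior term.* Integration by parts gives

$$
\mathbb E(\partial_H\varphi)^r=(r-1)\,\mathbb E\{(\partial_H\varphi)^{r-2}\partial_H^2\varphi\},
$$

where the boundary terms vanish because $r<n$. Direct differentiation gives $0\le\partial_H^2\varphi\le4n\epsilon^{-2}\sum_jQ_j(H)t_j^{-2}$. By the Hölder and Minkowski inequalities,

$$
\|\partial_H\varphi\|_{L^r}^2\le4rn\epsilon^{-2}\sum_jQ_j(H)(\mathbb Et_j^{-r})^{2/r}.
$$

By Prékopa's theorem, the marginal density of $\Delta_j$ is $(t_j)_+^n$ times an even log-concave function. That function is nonincreasing along rays from the origin. In polar coordinates, it follows that $t_j$ is stochastically larger than a Beta$(n+1,d_j/2)$ variable. Therefore

$$
\mathbb Et_j^{-r}\le\prod_{i=1}^r\Big(1+\frac{d_j/2}{n+1-i}\Big)\le(1+d/n)^r.
$$

This proves (S.3), and Lemma 3 gives $\mathbb Ef(\xi)\le C_1\sqrt n\,\mathbb Ef(W)$.

*Smoothing.* Let $\tilde\Phi$ be an estimator with finite Bayes risk, and put $U=\Phi-\tilde\Phi$ and $f_t(x)=\mathbb Ef(x+\sqrt tW)$. For $t>0$, the function $f_t$ is smooth with bounded derivatives, and $|\langle\nabla f_t(x),y\rangle|\le f(y)$. For fixed data, the joint density is continuously differentiable and compactly supported in $\Phi$. The heat equation and integration by parts in $\Phi$ give

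$$
\frac d{dt}\mathbb Ef_t(U)=\frac12\mathbb E\operatorname{div}\nabla f_t(U)=-\frac12\mathbb E\langle\nabla f_t(U),\xi\rangle\le\frac12\mathbb Ef(\xi).
$$

Because $f_t$ is even and convex, $f_t\ge f_t(0)=\sqrt t\,\mathbb Ef(W)$. Hence

$$
\mathbb Ef(U)\ge\big(\sqrt t-\tfrac12C_1t\sqrt n\big)\mathbb Ef(W).
$$

Take $t=1/(C_1^2n)$. The supremum of the risk over $\mathcal N$ is at least the Bayes risk. ∎

### S3. Proofs of Lemma 4 and Theorem 2

In Sections S3 and S4, we omit the superscript $0$. Under Assumptions 1 and 2, every $v$ with at most $2d$ nonzero entries satisfies

$$
\|B^Tv^y\|_2=\|\Theta\Sigma v^y\|_2\le K\|\Sigma v^y\|_1\le C\|v^y\|_2. \tag{S.4}
$$

**Proof of Lemma 4.** Label the covariates so that covariate $k$ is the given one acting only on outcome $k$. Let $v$ be supported in $N_j\setminus\{j\}$, and put $z=\Sigma v^y$. For an outcome $k\ne j$, we have $(Jv)_k=-\Theta_{kk}z_k$, so $\|z_{-j}\|_2\le K\|Jv\|_2$. The equation $(\Lambda z)_j=v^y_j=0$ gives $|z_j|\le K^2\|z_{-j}\|_2$. Thus $\|v^y\|_2\le C\|Jv\|_2$. The same bound for $v^x=Jv-B^Tv^y$ follows from (S.4). ∎

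**Proof of Theorem 2.** For $\Delta\in\mathcal M$, put $u_j=\Delta^y_{jj}/\Lambda_{jj}$, $U=\operatorname{diag}(u)$, and $P=\Delta-\Phi U$. The column $P_j$ is supported in $N_j\setminus\{j\}$, and $J\Delta_j=JP_j$. By (2.2), Assumption 3, and (S.4),

$$
Q_j(\Delta)\asymp\|\Delta_j^y\|_2^2+\beta^2\|P_j\|_2^2\asymp u_j^2+\beta^2\|P_j\|_2^2.
$$

The second equivalence uses $\beta\ge1$. Now write

$$
\Delta=\mathcal Su+\Delta',\qquad \mathcal Su=\begin{pmatrix}(U\Lambda+\Lambda U)/2\\ \Theta U\end{pmatrix}.
$$

The map $\Delta\mapsto(u,\Delta')$ is a linear bijection from $\mathcal M$ onto $\mathbb R^p\times\mathcal M'$, where $\mathcal M'$ consists of the elements of $\mathcal M$ whose upper block has zero diagonal. We have

$$
P=\Delta'+\begin{pmatrix}(U\Lambda-\Lambda U)/2\\0\end{pmatrix}.
$$

The two terms are orthogonal, because their upper blocks are symmetric and antisymmetric, respectively. Hence $\beta^2\|P\|_F^2=\beta^2\|\Delta'\|_F^2+u^TLu/2$, and

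$$
Q(\Delta)\asymp u^T(I+L)u+\beta^2\|\Delta'\|_F^2.
$$

Let $W'$ be standard Gaussian on $(\mathcal M',\|\cdot\|_F)$ and independent of $\psi$. By (S.1), every seminorm satisfies

$$
\mathbb Ef(W)\asymp\mathbb Ef(\mathcal S\psi+\beta^{-1}W'). \tag{S.5}
$$

The $j$th diagonal entry on the right is $\Lambda_{jj}\psi_j$. With Theorem 1, this proves the formula for $\mathcal R_{jj}$ and the lower bounds in (3.1) and (3.2).

For the upper bounds, $\|\mathcal S\psi\|_F\le C\|\psi\|_2$ and $\|\mathcal S\psi\|_\infty\le C\|\psi\|_\infty$. Also, $\mathbb E\|W'\|_F\le\sqrt{dp}$ and $\mathbb E\|W'\|_\infty\le C\sqrt{\log(2p)}$. Because $I+L\preceq C\beta^2I$, (S.1) gives

$$
\mathbb E\|\psi\|_2\ge c\sqrt p/\beta,\qquad \mathbb E\|\psi\|_\infty\ge c\sqrt{\log(2p)}/\beta.
$$

The contribution of $\beta^{-1}W'$ is thus at most a constant multiple of that of $\psi$. Finally, $(\mathbb E\|\psi\|_2)^2\asymp\operatorname{tr}(I+L)^{-1}$. The cover time formula applies because $\mathbb E\|\psi\|_\infty$ is within a factor of two of $\mathbb E\max(0,\psi_1,\dots,\psi_p)$. ∎

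### S4. Proof of Theorem 3

Replacing $\Sigma_{xx}$ by $\beta^2I$ changes $Q$ by at most a factor $K$, so we assume $\Sigma_{xx}=\beta^2I$. The precision form of the Gaussian marginal $W^y$ is $\bar Q(\Delta^y)=\min_{\Delta^x}Q(\Delta)$. Put $z=\Sigma\Delta^y$ and $u_j=z_{jj}$, and let $T$ consist of $j$ and its neighbors in $G$.

**Step 1: the signal terms.** If covariate $a$ acts on outcome $i$, then

$$
(J\Delta_j)_a=\Delta^x_{aj}-\Theta_{ai}z_{ij}.
$$

When $i=j$, the minimization over $\Delta^x$ removes this term. Otherwise $\Delta^x_{aj}=0$, and $i$ lies on the side of $k$ for exactly one edge $jk$. The Markov property gives $\Sigma_{il}=\Sigma_{ik}\Sigma_{kl}/\Sigma_{kk}$ for all $l\in T$. Hence $z_{ij}=\Sigma_{ik}z_{kj}/\Sigma_{kk}$, and $(J\Delta_j)_a=B_{ka}z_{kj}/\Sigma_{kk}$. Covariates that act on no outcome contribute nothing. Because $z_{Tj}=\Sigma_{TT}\Delta^y_{Tj}$, we also have $\|\Delta^y_j\|_2\asymp\|z_{Tj}\|_2$. Therefore

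$$
\bar Q\asymp\sum_ju_j^2+\sum_j\sum_{k\sim j}(1+s_{kj})z_{kj}^2.
$$

**Step 2: symmetry.** In a tree, $(\Sigma_{TT})^{-1}$ agrees with $\Lambda_{TT}$ except in its diagonal entries $\delta_{kj}$ at the neighbors $k$ of $j$. These entries lie in $[1/K,K]$. Multiplying row $k$ of this matrix by $z_{Tj}$ and by $\Sigma_{Tj}$ gives

$$
\Delta^y_{kj}=\Lambda_{jk}u_j+\delta_{kj}z_{kj},\qquad 0=\Lambda_{jk}\Sigma_{jj}+\delta_{kj}\Sigma_{kj}. \tag{S.6}
$$

For an edge $e=jk$, put $w_e=\Delta^y_{jk}/\Lambda_{jk}$. The pair $(u,w)$ is a system of free coordinates for $\Delta^y$. The change of coordinates and its inverse have at most $d$ nonzero coefficients in each row, and boundedly many in each column, all bounded. They therefore preserve the $\ell_2$- and $\ell_\infty$-norms up to constants. By (S.6),

$$
\bar Q\asymp\sum_ju_j^2+\sum_{e=jk}\big\{(1+s_{kj})(w_e-u_j)^2+(1+s_{jk})(w_e-u_k)^2\big\}. \tag{S.7}
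$$

**Step 3: resistors in series.** By (S.1), we may take $(u,w)$ to be Gaussian with the right side of (S.7) as its precision form. Integrating out $w$ leaves the conductances

$$
\{(1+s_{kj})^{-1}+(1+s_{jk})^{-1}\}^{-1}\asymp1+c_{jk}.
$$

The Laplacian with unit conductances is at most $2dI$, so the precision matrix of $u$ is comparable to $I+L$. Given $u$, each $w_e$ is a convex combination of $u_j$ and $u_k$, plus an independent centered normal variable $g_e$ of variance $(2+s_{kj}+s_{jk})^{-1}$. It remains to show that $g$ is dominated by $\psi$.

The second identity in (S.6) gives $|\Sigma_{jl}|\ge K^{-3}$ on every edge $jl$. Let $l\ne k$ be another neighbor of $j$. A covariate $a$ on the side of $l$ of the edge $jl$ is on the side of $j$ of the edge $jk$, and $B_{ja}=\Sigma_{jl}B_{la}/\Sigma_{ll}$. Thus $c_{jl}\le s_{lj}\le Cs_{jk}$. With $\kappa_j=1+\sum_{l\sim j}c_{jl}$, it follows that $\operatorname{Var}g_e\le C/\kappa_j$ for either endpoint $j$ of $e$.

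On the other hand, $I+L\preceq2\operatorname{diag}(\kappa_j)$, so $\operatorname{Cov}\psi\succeq\frac12\operatorname{diag}(1/\kappa_j)$. Root the tree, and index each edge by its endpoint farther from the root. Then $\operatorname{Cov}g$ is at most $C$ times the covariance matrix of a subvector of $\psi$. By (S.1),

$$
\mathbb E\|W^y\|_F\asymp\mathbb E\|\psi\|_2,\qquad \mathbb E\|W^y\|_\infty\asymp\mathbb E\|\psi\|_\infty.
$$

Theorem 1 completes the proof. ∎

### S5. Proofs of Theorem 4 and Propositions 1 and 2

**Proof of Theorem 4.** Work with the first half of the sample. Let $\hat\Xi$ be its second moment matrix, and let $\Pi_T$ project onto the columns of $\mathbf Z$ indexed by $T$. Standard bounds for Gaussian singular values and chi-squared tails, with a union bound, give the following with probability at least $1-(p+q)^{-1}$. For all $|T|\le2d$ and all outcomes $j\notin T$,

$$
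\Xi^0_{TT}/4\preceq\hat\Xi_{TT}\preceq4\Xi^0_{TT},\qquad \|\Pi_T\varepsilon_j\|_2^2\le C\log(p+q).
$$

Here $\varepsilon_j$ is the nodewise error from the proof of Lemma 2. By (2.2), (S.4), and $\beta\ge1$, we have $\Xi^0_{TT}\succeq cI$.

Let $b$ and $\hat b$ be the true and best subset coefficients for outcome $j$, and let $T$ be the union of their supports. Comparing residual sums of squares gives $\|\mathbf Z(\hat b-b)\|_2\le2\sqrt K\|\Pi_T\varepsilon_j\|_2$. Hence $\|\hat b-b\|_2\le\lambda$ for a suitable $C_*$. The nonzero entries of $b$ have absolute value at least $\theta^0_{\min}/K>2\lambda$, so thresholding recovers $N_j$. The weights satisfy the condition of Lemma 2. Apply Lemmas 2 and 3 to the second half, and then Theorem 1. ∎

**Proof of Proposition 1.** Take an independent set $I$ of $G$ with $|I|\ge p/d$. For a small constant $c_1$, put

$$
t=c_1\sqrt{\log p/n},\qquad \Phi^{(j)}=\Phi^0\{I_p+te_j(\Lambda_j^0)^T\},\quad j\in I.
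$$

Only the columns indexed by $j$ and its neighbors change, and each new nonzero entry has absolute value at least $t/K^2$. The stated assumptions therefore hold.

Right multiplication of $\Phi$ by an invertible matrix leaves $B$ unchanged. The matrix $\Sigma^0\Lambda^{(j)}$ has one eigenvalue $1+t\Lambda^0_{jj}$, and all its other eigenvalues equal one. The Kullback–Leibler divergence of the sample from its law under $\Phi^0$ is thus at most $nK^2t^2/4$, for every $\beta$. For distinct $j,k\in I$, the $(j,j)$ entries of $\Lambda^{(j)}$ and $\Lambda^{(k)}$ differ by at least $t/K^2$. Fano's inequality proves (ii).

For (i), consider the space $\mathcal M$, the form $Q$, and the field $W$ associated with $\Phi^{(j)}$. If $J\Delta=0$, Assumption 3 forces $\Delta_k=u_k\Phi^0_k$ for each unchanged column $k$. Symmetry makes $u$ constant on each connected component of the unchanged vertices. There are at most $d^2$ such components, and the changed columns have at most $2d^2$ entries. Hence this kernel has dimension at most $3d^2$. Diagonalizing the two quadratic forms in (2.2) simultaneously shows that $\mathbb E\operatorname{tr}(W^y\Sigma W^y)$ tends to that dimension as $\beta\to\infty$. Thus $\mathbb E\|W^y\|_\infty\le C$ for large $\beta$, and Theorem 1 applies. ∎

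**Proof of Proposition 2.** Put $\mathcal J\Delta=\mathbf X_1J^0\Delta$, so that $\mathbf Z\Delta=\mathbf E\Delta^y+\beta\mathcal J\Delta$. For each $j$, the vector $J^0\Delta_j$ ranges over a fixed subspace of dimension at most $d$, on which $\mathbf X_1$ is almost surely injective. By Assumption 3, symmetry, and connectedness, the kernel of $\mathcal J$ on $\mathcal M$ is the span of $\Phi^0$. The matrix $\mathbf E\Lambda^0(\Sigma^0)^{1/2}$ is standard Gaussian and independent of $\mathbf X_1$. Hence

$$
\chi^2=\min_{\Delta\in\mathcal M}\|(\mathbf E\Lambda^0+\mathcal J\Delta)(\Sigma^0)^{1/2}\|_F^2
$$

has the stated law.

(i) Write $\Phi=t\Phi^0+\Delta/\beta$, with $\Delta$ in a fixed complement of the span of $\Phi^0$. For $t>0$, the function (2.4) converges pointwise, up to a constant, to

$$
-\frac{np}2\log t+\frac1{2t}\|(t\mathbf E\Lambda^0+\mathcal J\Delta)(\Sigma^0)^{1/2}\|_F^2.
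$$

This limit has a unique minimizer, at which $t=np/\chi^2$. Convexity makes the convergence locally uniform and forces the minimizers to converge.

(ii) If $\tilde\Phi$ is a mode, then $s\tilde\Phi$ is feasible for $0<s\le1$. The derivative of the objective in $s$ at $s=1$ is therefore nonpositive, which gives

$$
\|\mathbf Z\tilde\Phi\tilde\Lambda^{-1/2}\|_F^2+2|\tilde\Phi|_1/v_1\le np. \tag{S.8}
$$

Together with $\|\tilde\Lambda\|_2\le R$, this bounds $\tilde\Phi$ and $\mathbf Z\tilde\Phi$, and hence $\beta\mathcal J\tilde\Phi$. Every limit point thus lies in the kernel of $\mathcal J$, and equals $t\Phi^0$ with $t\ge0$. If $t>0$, pass to a subsequence along which $\beta\mathcal J\tilde\Phi$ converges in the range of $\mathcal J$. The first term in (S.8) then has a limit of at least $t\chi^2$, which proves the bound. ∎

### S6. Proofs of the corollaries

**Proof of Corollary 1.** (i) Choose a connected set of $m=\min(p,\lceil\beta\rceil)$ vertices containing $j$. For any $u$, some vertex $i$ in this set has $u_i^2\le\|u\|_2^2/m$. The Cauchy–Schwarz inequality along a path gives

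$$
(u_j-u_i)^2\le mK^2\beta^{-2}u^TLu\le4K^2u^TLu/m.
$$

Therefore $(I+L)^{-1}_{jj}=\sup_uu_j^2/\{u^T(I+L)u\}\le C/m$. Apply (S.5) and Theorem 1.

(ii) The eigenvalues of the unweighted Laplacian of the box are $\sum_{i=1}^D4\sin^2(\pi k_i/2m)\asymp\|k\|_2^2/m^2$, for $k\in\{0,\dots,m-1\}^D$. Grouping them by $l=\|k\|_\infty$ gives

$$
\operatorname{tr}(I+L)^{-1}\asymp1+\sum_{l=1}^{m-1}\frac{l^{D-1}}{1+\beta^2l^2/m^2}.
$$

Splitting the sum at $l=m/\beta$ gives the three rates. For $D=2$ and $\beta>m$, we also use $(m/\beta)^2\log(\beta/m)\le1$. ∎

**Proof of Corollary 2.** By Theorem 3, it suffices to show that $\mathbb E\operatorname{tr}(I+L)^{-1}\asymp1+p/m$, where $m=\lceil\beta^\gamma\rceil$. This is immediate for bounded $\beta$, so let $\beta$ be large. Call site $j$ active if $\Theta^0_{jj}=1$. For an edge $e$, let $x$ and $x'$ be the distances from its endpoints to the nearest active sites on their respective sides. Its resistance is

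$$
r_e=1/c_e\asymp\beta^{-2}|\rho|^{-2\max(x,x')}.
$$

The expected number of edges with $r_e=\infty$ is bounded, and $\mathbb P(t<\beta^2r_e<\infty)\le Ct^{-\alpha}$.

*Upper bound.* Delete every $m$th edge and every edge with $r_e>1/m$, which can only increase the trace. Each remaining segment has at most $m$ vertices. The trace of the pseudoinverse of its Laplacian is the sum of its pairwise resistances divided by its number of vertices. The segment thus contributes at most $1+m\sum r_e$, where the sum is over its edges. Hence

$$
\operatorname{tr}(I+L)^{-1}\le1+p/m+\sum_e\min(1,mr_e).
$$

Because $\alpha\ne1$, the last sum has expectation at most $C+Cp(m/\beta^2)^{\min(\alpha,1)}\le C+Cp/m$.

*Lower bound.* Call a block of $m$ consecutive sites *resistive* if its inner edges have total resistance at least $c_2/m$, for a small constant $c_2$. If $\alpha>1$, every block is resistive, because $r_e\ge c\beta^{-2}$.

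If $\alpha<1$, choose an integer $g$ with $(1-\vartheta)^g\asymp1/m$. A block containing an active site followed by $g$ inactive sites has an edge with $r_e\ge c\beta^{-2}m^{1/\alpha}\ge c/m$, and so is resistive. The number $A$ of such patterns in the block has $\mathbb EA\asymp1$. Overlapping occurrences are incompatible and disjoint ones are independent, so $\mathbb EA^2\le\mathbb EA+(\mathbb EA)^2$. The pattern therefore occurs with probability at least $c$, independently over disjoint blocks.

Divide the chain into $\lfloor p/(3m)\rfloor$ triples of blocks. If both outer blocks of a triple are resistive, let $u$ rise harmonically from zero to one across the first block, equal one on the second, and fall harmonically to zero across the third. If a block has an edge of zero conductance, let $u$ jump across that edge instead. Set $u=0$ elsewhere. Then $u^TLu\le2m/c_2\le(2/c_2)\|u\|_2^2$.

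The vectors from different triples are orthogonal for both $I$ and $L$. By the min-max principle, $L$ has at least as many eigenvalues in $[0,2/c_2]$ as there are such triples. Their expected number is at least $c\lfloor p/(3m)\rfloor$. Together with $\operatorname{tr}(I+L)^{-1}\ge1$, this proves the lower bound. ∎
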